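# The Exact Regret of Green Task Offloading: On Regular Instances, the Costs of Learning and Control Add Up

Claude

*Autonomous unpublished manuscript*

***Abstract*—A device that offloads tasks under energy budgets must learn how fast the fog nodes are, learn its own traffic, and steer its energy use, all at once. We determine the leading term of the smallest possible regret. The setting has one i.i.d. task per slot, a known horizon $T$ and a fixed price for exceeding a budget. The instance must be regular: traffic is smooth, the optimal energy prices are nondegenerate, and no unused node is on the verge of being useful. Among consistent algorithms, the local asymptotic minimax regret is then**

$$(C_{\rm speed}+C_{\rm price}+C_{\rm ctrl}+C_{\rm idle}+o(1))\log T .$$

**The four explicit terms pay for estimating node speeds, estimating energy prices, meeting the budgets, and ruling out useless nodes. There is no interaction term, and $C_{\rm price}=C_{\rm ctrl}$. The bound is attained, with bounded expected overshoot, by an algorithm that routes with unpadded sample means. In contrast, the confidence padding of the LAGO algorithm forces regret $\Omega(\log^2T)$ under any pricing rule, if all nodes are used, all budgets bind, mean speed parameters are positive, and prices cannot offset the padding.**

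## I. Introduction

An IoT device can shorten its task latency by sending work to nearby fog nodes, but every node has an energy budget and the node speeds are initially unknown. Gao, Huang and Shao [1] proposed LAGO for this problem. It prices energy with virtual queues [2] and pads its speed estimates with confidence terms. Their bound on the cumulative regret is $O(T/V+\sqrt{T\log T})$, with backlog $O(V)$ for a tunable $V$.

That work raises three questions. The *first* is how small the regret can be. The *second* is how learning and control interact: the controller decides which data are collected, and estimation errors disturb the controller. The *third* comes from the experiments in [1], where removing the padding cost almost nothing. Is padding the right way to learn under budgets?

Earlier work follows two lines. One gives the *order* of the regret under budgets. Primal–dual methods attain $\tilde O(\sqrt T)$ [3], and logarithmic or polylogarithmic rates hold under gap, nondegeneracy or diversity conditions [4]–[7]. When rewards are observed before acting, the order for continuous distributions is $\log T$ [8]–[10]. The other line gives *exact constants* without budgets, for finitely many arms, contexts or decisions [11]–[15]. Hao, Lattimore and Szepesvári [14] name continuous contexts as an open direction. There the order is logarithmic under margin and diversity conditions [16], and greedy routing can attain it [17]. We know of no exact constant for continuous contexts under budgets.

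We answer the three questions for regular instances, which are defined in Section III.

- **Lower Bound:** Every consistent algorithm has local minimax regret at least $(C^*-o(1))\log T$, where $C^*$ is a sum of four explicit terms (Theorem 1).
- **Algorithm Design:** CERO (Certainty-Equivalent Re-solving Offloading) attains $C^*$ without knowing the traffic or the speeds (Theorem 2).
- **Separation:** Revealing the traffic or the speeds removes the corresponding terms and leaves the others unchanged (Corollary 1). With known speeds, not knowing the traffic exactly doubles the leading term.
- **Cost of Padding:** Under the conditions of Theorem 3, no choice of $V$ or queue update lets LAGO's padding achieve logarithmic regret.

Several tools are borrowed. Re-solving with the remaining budget comes from [18], [9], and testing before committing comes from [19], [15]. Our test combines the duality of [13] with the mixture of [20]. The lower bound adapts the van Trees argument [21], used for bandits in [16], and martingale dual penalties [22].

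Sections II and III give the model and the problem. Section IV presents CERO, Section V the theorems, and Section VI examples. Section VII concludes, and the proofs are in the appendices.

## II. System Model

### A. Basic Model

The nodes are $\mathcal N=\{0,\dots,N\}$, where node 0 is the device. There are $J$ energy budgets with per-slot rates $b\in(0,1]^J$. In each slot $t=1,\dots,T$, one task arrives and its *context* $x_t$ is observed. Contexts are i.i.d. with unknown law $P$. A context $x$ specifies:

- a set $\mathcal N(x)\ni0$ of accessible nodes;
- for each $n\in\mathcal N(x)$, a load vector $a_n(x)\in[0,1]^2\setminus\{0\}$ and an energy vector $e_n(x)\in[0,1]^J$.

Every node is accessible with positive probability. The device picks $I_t\in\mathcal N(x_t)$. If $I_t=n$, it observes a fresh sample $\xi\sim\nu_n$, independent of the contexts, and the latency is $a_n(x_t)\cdot\xi$. The unknown law $\nu_n$ on $[0,1]^2$ has mean $\theta_n$ and covariance $\Sigma_n$. An *instance* is a pair $(P,\nu)$.

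In [1], after rescaling, $\xi$ holds the reciprocal transmission and processing rates, with mean $(\rho_n,\phi_n)$. The load is $(L,W)$ for a fog node and $(0,W)$ for the device, where $L$ counts bits and $W$ counts cycles. Each node has one budget, charged $\kappa_nW$ for processing, and the device is also charged $\eta_nL$ for transmitting. As in the analysis of [1], deadlines do not truncate the latency.

### B. Optimization Objectives

The energy balance after $t$ slots is $Z_t=\sum_{s\le t}(e_{I_s}(x_s)-b)$. The constraints of [1] are asymptotic, so they allow energy to be borrowed from beyond the horizon. To make the finite-horizon problem well posed, we charge a known price $\Lambda$ for overshoot:

$$\mathrm{Cost}=\sum_{t\le T}a_{I_t}(x_t)\cdot\theta_{I_t}+\Lambda\sum_j Z_{T,j}^+ .$$

The leading constant will not depend on $\Lambda$, provided $\Lambda$ exceeds the optimal prices.

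## III. Problem Formulation

For speeds and prices $\vartheta=(\theta,\lambda)$, define

$$v_n(x;\vartheta)=a_n(x)\cdot\theta_n+e_n(x)\cdot\lambda=:z_n(x)\cdot\vartheta,\qquad \Phi(\vartheta)=\mathbb E\min_{n\in\mathcal N(x)}v_n(x;\vartheta).$$

The function $\Phi$ is concave. *Rule $\vartheta$* picks the lowest-indexed minimizer of $v_n$. The *gap* of node $n$ is $\Delta_n(x;\vartheta)=v_n(x;\vartheta)-\min_m v_m(x;\vartheta)$.

For $\mathcal M\subseteq\mathcal N$, let $\Phi_{\mathcal M}$ use only the nodes in $\mathcal M$, with an empty minimum read as $3+J\Lambda$. At the true $\theta$, put

$$\mathrm{OPT}(\mathcal M)=\max_{\lambda\in[0,\Lambda]^J}\{\Phi_{\mathcal M}(\theta,\lambda)-\lambda\cdot b\},\qquad \mathrm{OPT}=\mathrm{OPT}(\mathcal N).$$

Let $\lambda^*$ attain OPT, and let $\vartheta^*=(\theta,\lambda^*)$. The regret is $R(T)=\mathbb E\,\mathrm{Cost}-T\cdot\mathrm{OPT}$. Substituting the definitions gives

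$$R(T)=\mathbb E\Big[\sum_{t\le T}\Delta_{I_t}(x_t;\vartheta^*)+\Pi\Big],\qquad \Pi=\sum_j(\Lambda Z_{T,j}^+-\lambda_j^*Z_{T,j})\ge0. \tag{1}$$

Let $n^*(x)$ be the choice of rule $\vartheta^*$, let $q_n=P(n^*(x)=n)$, and let $\mathcal B=\{j:\lambda_j^*>0\}$ be the binding budgets. An instance is **regular** if:

- **(R1)** $\Phi$ is twice continuously differentiable near $\vartheta^*$. Write $H=-\nabla^2\Phi(\vartheta^*)$.
- **(R2)** Every $\lambda_j^*<\Lambda$, the block $H_{\mathcal{BB}}$ is positive definite, and rule $\vartheta^*$ has mean energy strictly below $b_j$ for $j\notin\mathcal B$.
- **(R3)** Every node is either *active*, meaning $q_n>0$, or *idle*, meaning $\underline\Delta_n:=\operatorname{ess\,inf}\{\Delta_n(x;\vartheta^*):n\in\mathcal N(x)\}>0$.

On a regular instance, rule $\vartheta^*$ meets all budgets on average and has mean latency OPT. Let $\mathcal A$ be the set of active nodes. Let $\Sigma_e$ be the covariance of $e_{n^*(x)}(x)_{\mathcal B}$, and set

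$$S=H_{\theta\theta}-H_{\theta\mathcal B}H_{\mathcal{BB}}^{-1}H_{\mathcal B\theta}.$$

For an idle node, let $y_n(x)=a_n(x)\cdot\theta_n-\Delta_n(x;\vartheta^*)$ be the latency it would have to beat. Let $K_n\in(0,\infty]$ be the infimum of $\mathrm{KL}(\nu_n\|\tilde\nu)$ over laws $\tilde\nu$ on $[0,1]^2$ whose mean $\tilde\theta$ satisfies $P(n\in\mathcal N(x),\,a_n(x)\cdot\tilde\theta<y_n(x))>0$. Define

$$C_{\rm speed}=\sum_{n\in\mathcal A}\frac{\operatorname{tr}(S_{nn}\Sigma_n)}{2q_n},\qquad C_{\rm price}=C_{\rm ctrl}=\frac{\operatorname{tr}(H_{\mathcal{BB}}^{-1}\Sigma_e)}2,\qquad C_{\rm idle}=\sum_{n\notin\mathcal A}\frac{\underline\Delta_n}{K_n},$$

and let $C^*$ be the sum of these four constants.

To exclude algorithms tuned to one instance, we use a local minimax criterion. Let $\mathcal U_\epsilon$ be the set of instances $(P',\nu')$ whose densities $dP'/dP$ and $d\nu_n'/d\nu_n$ all lie in $[1-\epsilon,1+\epsilon]$.

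Call node $n$ *needed* if $\mathrm{OPT}(\mathcal N\setminus\{n\})>\mathrm{OPT}$. Let $h_n(t)$ count its tasks up to slot $t$. An algorithm is **consistent** if, on every instance, every needed node satisfies

$$\Pr\{h_n(T)\le c\log T\}\le T^{-1+o(1)}\quad\text{for every constant }c.$$

On each instance, this follows from the usual requirement $R(T)\le T^{o(1)}$. Indeed, if a needed node is starved, weak duality and Hoeffding's inequality make the bracket in (1) of order $T$, outside an exponentially rare event. Markov's inequality then applies.

## IV. Algorithm Design

Put $\ell=\log T$, $m=\lceil\ell^{1/2}\rceil$, $k=\lceil\ell^{9/8}\rceil$ and $M=\lceil\ell^{5/4}\rceil$. Let $\bar\theta$ be the current sample means, with zero for an unsampled node. Let $\hat\Phi_{\mathcal M}$ be $\Phi_{\mathcal M}$ computed from the contexts seen so far. The routine $\mathrm{Solve}(\mathcal M,\tilde b)$ returns $(\bar\theta,\hat\lambda)$, where $\hat\lambda$ maximizes $\hat\Phi_{\mathcal M}(\bar\theta,\lambda)-\lambda\cdot\tilde b$ over $[0,\Lambda]^J$. This is a linear program.

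**Algorithm 1** CERO

1. *Pilot ($m$ slots).* Choose an accessible node uniformly at random. Then set $\vartheta^{(1)}=\mathrm{Solve}(\mathcal N,b)$.
2. *Screening ($M$ slots).* Follow rule $\vartheta^{(1)}$. Then let $\hat{\mathcal A}$ be the set of nodes with at least $k$ samples, and set $\vartheta^{(2)}=\mathrm{Solve}(\hat{\mathcal A},b)$. For $n\notin\hat{\mathcal A}$, let $d_n$ be the $k$-th smallest value of $\Delta_n(x_t;\vartheta^{(1)})$ in these $M$ slots, counting inaccessibility as $\infty$.
3. *Probing ($M$ slots).* If an accessible node $n\notin\hat{\mathcal A}$ is not yet cleared and has $\Delta_n(x_t;\vartheta^{(1)})\le d_n$, use the lowest-indexed such node. Otherwise follow rule $\vartheta^{(1)}$.
4. *Selection ($M$ slots).* If all nodes outside $\hat{\mathcal A}$ are cleared, set $\mathcal M=\hat{\mathcal A}$ and follow rule $\vartheta^{(1)}$. Otherwise set $\mathcal M=\mathcal N$ and choose uniformly at random.
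5. *Control.* For $t=m+3M,\dots,T-1$, set $b_t=b-Z_t/(T-t)$ and $\hat\vartheta_t=\mathrm{Solve}(\mathcal M,b_t)$. In slot $t+1$, follow rule $\hat\vartheta_t$ among the nodes of $\mathcal M$, using node 0 if none is accessible.

### A. Learning with a Betting Test

For $n\notin\hat{\mathcal A}$, put

$$\hat y_n(x)=\min_{i\in\hat{\mathcal A}\cap\mathcal N(x)}v_i(x;\vartheta^{(2)})-e_n(x)\cdot\lambda^{(2)}.$$

Let $\xi_1,\dots,\xi_h$ be the observations of node $n$ so far in Step 3. The node is *cleared* once, for every context $x$ from Steps 1–2 with $n\in\mathcal N(x)$, either $\hat y_n(x)\le0$ or

$$\int_0^1\prod_{i\le h}\Big(1-\gamma+\gamma\,\frac{a_n(x)\cdot\xi_i}{\hat y_n(x)}\Big)d\gamma\ge T. \tag{2}$$

Probes use only the tasks on which a node looks least bad, and they stop as soon as the evidence suffices.

### B. Control with Re-solved Prices

The balance $Z_t$ acts as a virtual queue. It enters through the remaining budget rate $b_t$, so no parameter $V$ is needed. Step 5 uses no padding and no forced exploration.

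## V. Theoretical Analysis

### A. Regret Bounds

*Theorem 1:* For every regular instance, every consistent algorithm and every $\epsilon>0$,

$$\liminf_{T\to\infty}\ \sup_{\mathcal U_\epsilon}\frac{R(T)}{\log T}\ge C^*.$$

If no node is idle, this holds for every algorithm.

*Theorem 2:* CERO is consistent. For every regular instance, it satisfies

$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup_{\mathcal U_\epsilon}\frac{R(T)}{\log T}\le C^*.$$

Moreover, $\mathbb E\sum_jZ_{T,j}^+$ is bounded in $T$, uniformly on $\mathcal U_\epsilon$ for small $\epsilon$.

*Remark 1:* Learning the prices costs about $C_{\rm price}/t$ in slot $t$, and meeting the budgets costs about $C_{\rm ctrl}/(T-t)$. The matrix $S$ measures only the part of a speed error that no change of binding prices can offset. Budgets can therefore make some speed errors free.

### B. Separation of Learning and Control

*Corollary 1:* Suppose part of a regular instance is revealed to the algorithm and held fixed in $\mathcal U_\epsilon$. The optimal constant, in the sense of Theorems 1 and 2, is as follows.

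| | Speeds known | Speeds unknown |
|---|---|---|
| **$P$ known** | $C_{\rm ctrl}$ | $C_{\rm ctrl}+C_{\rm speed}+C_{\rm idle}$ |
| **$P$ unknown** | $C_{\rm ctrl}+C_{\rm price}=2C_{\rm ctrl}$ | $C^*$ |

*Remark 2:* Suppose node 0 uses no energy. The same constants then hold under hard budgets: send a task to node 0 whenever it would exceed a budget. This affects $O(1)$ slots in expectation (Appendix C-D). The first column thus gives the leading constants for regular instances of online linear programming, whose order was found in [9], [10].

### C. The Cost of Padding

LAGO follows rule $(\theta_t^{\rm pad},\lambda_t)$, where $\lambda_t$ is its vector of backlogs divided by $V$ and

$$\theta_{t,n}^{\rm pad}=\Big[\bar\theta_n-\sqrt{3\log t/(2h_n(t))}\,(1,1)\Big]^+.$$

Let $\pi$ be the vector with blocks $\pi_n=q_n^{-1/2}(1,1)$.

*Theorem 3:* Consider a regular instance in which all nodes are active, all budgets bind, all entries of $\theta$ are positive, and $\pi^\top S\pi>0$. Suppose an algorithm follows rule $(\theta^{\rm pad}_t,\lambda_t)$ in slot $t+1$, where $\lambda_t$ is any function of the past and of $T$. Then $R(T)=\Omega(\log^2T)$.

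## VI. Examples

*Smooth traffic.* In the model of [1], let $W$ be bounded away from zero. Given the rest of the context, let the $\kappa_n$ be independent with uniformly bounded, almost everywhere continuous densities $f_n$. The uniform laws simulated in [1] qualify. If (R3) holds and every active node's own budget binds, then (R1) holds.

To see this, condition on the rest of the context and write $v_n=c_n+s_n\kappa_n$, with $s_n$ bounded away from zero for active $n$. The derivatives of $\mathbb E\min_n v_n$ in $c_n$ and $s_n$ are

$$\int\kappa^p f_n(\kappa)\prod_{i\ne n}\Pr\{c_i+s_i\kappa_i>c_n+s_n\kappa\}\,d\kappa,\qquad p=0,1,$$

with the product over accessible active nodes. By dominated convergence, these are continuously differentiable with bounded derivatives.

*One fog node.* Let $W=1$, and let $\kappa$ be uniform on $[0,1]$ and independent of $L$. Only the fog node has a budget. Put $\psi=\phi_0-\phi_1$, and suppose $0<\rho_1<\psi<\lambda^*<\Lambda$. A task is offloaded when $\kappa<\bar\kappa(L)=(\psi-\rho_1L)/\lambda^*$. Near $\vartheta^*$ we have $\Phi=\phi_0-\mathbb E(\psi-\rho_1L)^2/(2\lambda)$, so

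$$2C_{\rm ctrl}=\frac{\lambda^*(\mathbb E\bar\kappa^3/3-b^2)}{2b},\qquad u^\top Su=\frac1{\lambda^*}\min_c\mathbb E\,(u_\psi-u_{\rho_1}L-c\,\bar\kappa(L))^2 .$$

If $L\equiv0$, then $S=0$ and $C^*=\psi\,(1/3-\sqrt{2b}/4)$. The noise in the speeds then costs nothing at leading order. If $L$ is uniform on $[0,1]$ and $\mathbb E\bar\kappa\le1/2$, then $\pi^\top S\pi>0$, so Theorem 3 applies when $\theta>0$.

## VII. Conclusion

On regular instances, the optimal regret of energy-constrained offloading is a sum of four separate logarithmic costs, and unpadded estimates attain it. The results are asymptotic. They do not cover unknown horizons, several tasks per slot, or irregular instances, on which we prove only that CERO is consistent.

## Appendix A: Local Structure

Fix a regular instance. Choose $\delta$, $r$, $r_1$ and $\epsilon$ in this order, each sufficiently small in terms of the earlier ones, and then let $T$ be large. Constants $c,C$ and $O(\cdot)$ do not depend on these choices, while $c_\delta,C_\delta$ may. Primes mark the quantities of an instance in $\mathcal U_\epsilon$, and all bounds are uniform over $\mathcal U_\epsilon$. Write

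$$g'=\nabla\Phi',\qquad \|\chi\|_*^2=\chi^\top H_{\mathcal{BB}}^{-1}\chi,\qquad \sigma^2=\operatorname{tr}(H_{\mathcal{BB}}^{-1}\Sigma_e).$$

Let $z(x;\vartheta)$ be the vector $z_n(x)$ of the node chosen by rule $\vartheta$. These vectors are distinct for distinct nodes. Hence, wherever $\Phi$ is differentiable, ties have probability zero and $\nabla\Phi=\mathbb Ez(x;\vartheta)$.

Let $\Theta_r$ be the open ball of radius $r$ about $\vartheta^*$. Throughout $\Theta_r$:

- **(a)** Idle nodes have gaps at least $\underline\Delta_n/2$. Also, $\lambda_j\le\Lambda-c$ for all $j$, $\lambda_j\ge c$ for $j\in\mathcal B$, and $\partial\Phi/\partial\lambda_j\le b_j-c$ for $j\notin\mathcal B$.
- **(b)** Outside a fixed set $\mathcal X_r$ with $P(\mathcal X_r)\le\delta^2$, the rule picks $n^*(x)$ and all other gaps are at least $r$.

By (b), every decision $I$ and every $\vartheta\in\Theta_r$ satisfy

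$$P'\{I\ne n^*(x)\}\le2\delta^2+\mathbb E'\Delta_I(x;\vartheta)/r. \tag{3}$$

*Lemma 1:* For $\vartheta_1,\vartheta_2\in\Theta_r$,

$$\|g'(\vartheta_1)-g'(\vartheta_2)+H(\vartheta_1-\vartheta_2)\|\le\delta\|\vartheta_1-\vartheta_2\|.$$

*Proof:* For $\Phi$ itself, (R1) gives this with $\delta/2$. Both $\Psi=\Phi'-(1-\epsilon)\Phi$ and $(1+\epsilon)\Phi-\Phi'$ are concave, since they integrate concave functions against nonnegative measures. So $\Psi$ is concave and $\Psi+C\epsilon\|\cdot\|^2$ is convex on $\Theta_r$. Hence $\nabla\Psi$ is $O(\epsilon)$-Lipschitz there. ∎

Let $\mathcal D$ be the set of $\tilde b$ with $|\tilde b_j-b_j|\le r_1$ for $j\in\mathcal B$ and $\tilde b_j\ge b_j-r_1$ for $j\notin\mathcal B$.

*Lemma 2:* Let $\Psi$ be concave, with all its supergradients on $\Theta_r$ within $r_1$ of $\nabla\Phi$. Let $\|\tilde\theta-\theta\|\le r_1$ and $\tilde b\in\mathcal D$. Then every maximizer $\tilde\lambda$ of $\Psi(\tilde\theta,\lambda)-\lambda\cdot\tilde b$ on $[0,\Lambda]^J$ vanishes off $\mathcal B$ and has $(\tilde\theta,\tilde\lambda)\in\Theta_{r/2}$. Moreover, some supergradient of $\Psi$ at that point has $\mathcal B$-part $\tilde b_{\mathcal B}$.

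*Proof:* By (R2), $\lambda^*$ is a strict local maximizer of $\Phi(\theta,\lambda)-\lambda\cdot b$ on the box. At box points at distance $r/4$ from $\lambda^*$, this function is therefore lower by a positive amount depending only on $r$.

Integrate supergradients along the segment from $\lambda^*$ to such a point. The perturbation raises the increment by at most $Cr_1$, since a larger $\tilde b_j$ with $j\notin\mathcal B$ only lowers it. By concavity, all perturbed maximizers lie within $r/4$ of $\lambda^*$. The remaining claims follow from the first-order conditions and (a). ∎

Lemmas 1 and 2, applied to $\Phi'$, show that each instance in $\mathcal U_\epsilon$ has a unique optimal point $\vartheta'\in\Theta_{r/2}$. It satisfies $g'(\vartheta')_{\mathcal B}=b_{\mathcal B}$.

*Lemma 3:* Let $\vartheta\in\Theta_r$ have zero prices off $\mathcal B$. Let $u$ be the speed part of $\vartheta-\vartheta'$, and let $\chi=g'(\vartheta)_{\mathcal B}-b_{\mathcal B}$. Then the mean gap $D$ of rule $\vartheta$, measured at $\vartheta'$, satisfies

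$$\big|D-\tfrac12u^\top Su-\tfrac12\|\chi\|_*^2\big|\le C\delta(\|u\|^2+\|\chi\|^2).$$

*Proof:* Put $w=\vartheta-\vartheta'$. Since $g'(\vartheta)\cdot\vartheta=\Phi'(\vartheta)$,

$$D=\int_0^1\big(g'(\vartheta'+sw)-g'(\vartheta)\big)\cdot w\,ds=\tfrac12w^\top Hw+O(\delta\|w\|^2).$$

Completing the square gives $w^\top Hw=u^\top Su+\|(Hw)_{\mathcal B}\|_*^2$. Lemma 1 gives $\|(Hw)_{\mathcal B}+\chi\|\le\delta\|w\|$, and hence also $\|w\|\le C(\|u\|+\|\chi\|)$. ∎

## Appendix B: Proof of Theorem 1

Let $\Delta_n^\delta$ equal $\Delta_n$ for active nodes and $\delta\Delta_n$ for idle nodes. We bound the $\Delta^\delta$-gaps in each half of the horizon, and then the remaining cost of the idle nodes.

*Lemma 4:* For every $P'$ as above, every $\vartheta\in\Theta_{r/2}$, every decision rule $I$ and every vector $w$,

$$\mathbb E'\Delta_I^\delta(x;\vartheta)\ge w\cdot\big(g'(\vartheta)-\mathbb E'z_I(x)\big)-\tfrac12w^\top Hw-\delta\|w\|^2-C_\delta\|w\|^3 .$$

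*Proof:* Suppose $\|w\|\le\min(r/2,c\delta)$. Then, pointwise,

$$\Delta_I^\delta+w\cdot z_I\ge\min_nv_n(x;\vartheta+w)-\min_nv_n(x;\vartheta).$$

For active $I$ this is immediate. For idle $I$, the right side is at most $w\cdot z(x;\vartheta)$, and $\delta\Delta_I\ge w\cdot(z(x;\vartheta)-z_I)$ by (a). Take expectations and use Lemma 1. For larger $w$, the claimed lower bound is negative if $C_\delta$ is large. ∎

### A. A Family of Instances

Let $\zeta(x)=e_{n^*(x)}(x)_{\mathcal B}-b_{\mathcal B}$, which has mean zero. For $\omega=((\alpha_n)_{n\in\mathcal A},\beta)$, define

$$d\nu_{n,\omega}=(1+\alpha_n\cdot(\xi-\theta_n))\,d\nu_n,\qquad dP_\omega=(1+\beta\cdot\zeta)\,dP.$$

Idle nodes are unchanged. Give the coordinates of $\omega$ independent $\cos^4$-shaped priors on an interval so short that the family lies in $\mathcal U_\epsilon$. It suffices to bound the prior average of the regret. We may restrict to horizons where this average is at most $(C^*+1)\ell$.

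Let $\vartheta(\omega)$ be the optimal point. Its active speed blocks are $\theta_n+\Sigma_n\alpha_n$. Subtract the equations $g_\omega(\vartheta(\omega))_{\mathcal B}=b_{\mathcal B}$ at two parameters $\omega,\tilde\omega$. By Lemma 1 and (b), the difference $w=\vartheta(\tilde\omega)-\vartheta(\omega)$ satisfies

$$(Hw)_{\mathcal B}=\Sigma_e(\tilde\beta-\beta)+O\big(\delta\|w\|+\delta\|\tilde\beta-\beta\|\big).$$

Thus $\vartheta(\cdot)$ is Lipschitz, with Jacobian $GF+O(\delta)$ almost everywhere. Here

$$F=\operatorname{diag}\big((q_n\Sigma_n)_{n\in\mathcal A},\Sigma_e\big),\qquad G\omega=\big(u,\ H_{\mathcal{BB}}^{-1}(\beta-H_{\mathcal B\theta}u),\ 0\big),$$

where $u_n=\alpha_n/q_n$ for active nodes and $u_n=0$ otherwise. Since $(G\omega)^\top H(G\omega)=u^\top Su+\|\beta\|_*^2$,

$$\operatorname{tr}(G^\top HGF)=2(C_{\rm speed}+C_{\rm price}). \tag{4}$$

### B. The Cost of Estimation

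Let $\ell^2\le t<T_0:=\lceil T/2\rceil$. Let $\Gamma_t$ be the $\omega$-gradient of the logarithm of the prior density times the likelihood of the first $t$ slots. It is the prior score plus a martingale with bounded increments. The scores of the contexts and of the different nodes are orthogonal.

By (3) and the assumed regret bound, $\mathbb Eh_n(t)=q_nt+O(\delta t)$. Therefore

$$\mathbb E\,\Gamma_t\Gamma_t^\top=t(F+O(\delta)),\qquad \mathbb E\|\Gamma_t\|^3\le C_\delta t^{3/2}.$$

Gaps are nonnegative, so the mean gap in slot $t+1$ under $P_\omega$ is at least $1-\epsilon$ times its mean under $P$.Condition on $\omega$ and the history, and apply Lemma 4 under $P$ with $\vartheta=\vartheta(\omega)$ and $w=G\Gamma_t/t$. The term $\mathbb E_Pz_I$ depends on the history alone. The prior vanishes on its boundary, so integration by parts in $\omega$ gives

$$\mathbb E\big[w\cdot(\nabla\Phi(\vartheta(\omega))-\mathbb E_Pz_I)\big]=\frac{\operatorname{tr}(G^\top HGF)+O(\delta)}t.$$

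The quantity $\mathbb E\,w^\top Hw$ equals the same expression. Using (4) and summing over $t$, we obtain

$$\sum_{t\le T_0}\mathbb E\Delta^\delta_{I_t}\ge(C_{\rm speed}+C_{\rm price}-C\delta)\ell-o(\ell). \tag{5}$$

### C. The Cost of Control

Fix an instance of the family, and restrict energy vectors to $\mathcal B$. Let $\zeta'(x)$ be the energy of rule $\vartheta'$ minus $b$. It has mean zero and covariance $\Sigma_e+O(\delta)$. Define the martingale

$$\mu_t=\sum_{s=T_0+1}^t\frac{H_{\mathcal{BB}}^{-1}\zeta'(x_s)}{T-s+\ell^2}.$$

Apply Lemma 4 in slot $t+1$ with $\vartheta=\vartheta'$ and $w=(0,\mu_t,0)$, for $T_0\le t<T$. By summation by parts, the linear terms total

$$-\sum_t\mathbb E\,\mu_t\cdot(Z_{t+1}-Z_t)=-\mathbb E\,\mu_T\cdot Z_T+\sum_t\mathbb E\,(\mu_{t+1}-\mu_t)\cdot Z_{t+1}.$$

The increment of $\mu$ is orthogonal to $Z_t$. Hence, by (b) and (3),

$$\mathbb E\,(\mu_{t+1}-\mu_t)\cdot Z_{t+1}\ge\frac{\sigma^2-C\delta-C_\delta\mathbb E\Delta_{I_{t+1}}}{T-t-1+\ell^2}.$$

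These terms sum to at least $(\sigma^2-C\delta)\ell-o(\ell)-C_\delta R(T)/\ell^2$.

Next, $\mathbb E\,\mu_t^\top H_{\mathcal{BB}}\mu_t\le(\sigma^2+C\delta)/(T-t+\ell^2-1)$. The quadratic terms therefore cost at most $(\sigma^2/2+C\delta)\ell$. The cubic terms total $o(1)$, since $\mathbb E\|\mu_t\|^3\le C(T-t+\ell^2)^{-3/2}$.

Finally, $\Pi\ge c\|Z_T\|$ by (a). Hoeffding's inequality gives $\|\mu_T\|\le c$ except with probability $e^{-\Omega(\ell^2)}$, and always $|\mu_T\cdot Z_T|\le C\ell T$. So $\mathbb E\,\mu_T\cdot Z_T\le\mathbb E\Pi+o(1)$. Averaging over the prior,

$$\sum_{t>T_0}\mathbb E\Delta_{I_t}^\delta+\mathbb E\Pi\ge(C_{\rm ctrl}-C\delta)\ell-o(\ell). \tag{6}$$

### D. The Cost of Idle Nodes

Let $n$ be idle with $K_n<\infty$. Before choosing $r$, fix a law $\tilde\nu$ from the definition of $K_n$ with divergence at most $K_n+\delta$. In instance $\omega$, replace $\nu_n$ by $\tilde\nu$.

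Node $n$ is needed in the new instance. Indeed, the dual objective without node $n$ has the unique maximizer $\lambda(\omega)$, by (a). Adding the modified node never raises this objective. It strictly lowers it at $\lambda(\omega)$ when $r$ is small. By compactness, the maximum falls.

Let $E=\{h_n(T)\le A\ell\}$ for a constant $A$, and let $\widetilde\Pr$ refer to the new instance. The chain rule and data processing give

$$(K_n+\delta)\,\mathbb E_\omega h_n(T)\ge{\Pr}_\omega(E)\log\frac1{\widetilde\Pr(E)}-\log2.$$

Consistency bounds the logarithm below by $(1-o(1))\ell$. Markov's inequality gives $\Pr_\omega(E)\ge1-\mathbb E_\omega h_n(T)/(A\ell)$. As $A$ is arbitrary, $\liminf_T\mathbb E_\omega h_n(T)/\ell\ge1/(K_n+\delta)$.

Each use of node $n$ has gap at least $\underline\Delta_n-Cr$. By Fatou's lemma, the prior average of the idle gaps is at least $(C_{\rm idle}-C\delta)\ell-o(\ell)$. Only a fraction $\delta$ of these gaps was counted in (5) and (6). Add the three bounds in (1) and let $\delta\to0$. ∎

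## Appendix C: Proofs of Theorem 2 and Corollary 1

We draw each node's successive observations in advance as an i.i.d. sequence. An event is *negligible* if its probability is smaller than every power of $1/T$.

### A. Empirical Prices

Define $\bar\zeta_t=t^{-1}\sum_{s\le t}z(x_s;\vartheta')-g'(\vartheta')$ and

$$\varrho_t=\sup_{\vartheta}\Big\|\frac1t\sum_{s\le t}z(x_s;\vartheta)-g'(\vartheta)-\bar\zeta_t\Big\|,$$

where the supremum is over rational points of $\Theta_r$.

We use the following consequence of [23, Theorem 2.14.1]. A countable function class with envelope $f_0$ and polynomial uniform covering numbers satisfies $\mathbb E\sup_f|\hat{\mathbb E}_tf-\mathbb Ef|^2\le C\,\mathbb Ef_0^2/t$.

The decision regions are intersections of at most $N$ half-spaces in the vectors $z_n$, so the covering condition holds. The differences $z(x;\vartheta)-z(x;\vartheta')$ are bounded and vanish outside $\mathcal X_r$. Together with the bounded differences inequality, this gives

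$$\mathbb E\varrho_t^2\le C\delta^2/t,\qquad \Pr\{\|\bar\zeta_t\|+\varrho_t>C/\sqrt t+s\}\le e^{-cts^2}. \tag{7}$$

Let $\mathcal E_t$ be the event $\|\bar\zeta_t\|+\varrho_t\le\min(r_1/2,\ell/\sqrt t)$. Its failure is negligible for $t\ge M$.

Every supergradient of the piecewise linear function $\hat\Phi$ is a convex combination of gradients at nearby rational points. On $\Theta_r$, it therefore lies within $\varrho_t$ of $g'+\bar\zeta_t$. By (a), the same holds for $\hat\Phi_{\mathcal M}$ whenever $\mathcal M\supseteq\mathcal A$.

Say that a call $\mathrm{Solve}(\mathcal M,\tilde b)$ after $t$ slots is *accurate* if $\mathcal M\supseteq\mathcal A$, the event $\mathcal E_t$ holds, $\tilde b\in\mathcal D$, and the sample means on $\mathcal M$ are jointly within $r_1/2$ of the true means. By Lemma 2, an accurate call returns a point $\hat\vartheta\in\Theta_r$ with zero prices off $\mathcal B$ and

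$$\|(g'(\hat\vartheta)-\tilde b+\bar\zeta_t)_{\mathcal B}\|\le\varrho_t. \tag{8}$$

Here and below, we set the speed coordinates of idle nodes to their true values when applying Lemma 3 or (8). By (a), this changes no decision.

### B. The Test

*Lemma 5:* Fix $c_1>0$. On every instance and for large $T$, the probability that all nodes outside $\hat{\mathcal A}$ are cleared while $\mathrm{OPT}(\hat{\mathcal A})\ge\mathrm{OPT}+c_1$ is at most $2/T$.

*Proof:* Use Hoeffding's inequality and a finite net. Outside a negligible event, at the end of Step 2 the sample means on $\hat{\mathcal A}$ are accurate to any prescribed constant. So are all the functions $\hat\Phi_{\mathcal M}$, uniformly over the parameter box.

On this event, $\hat\Phi_{\hat{\mathcal A}}(\vartheta^{(2)})-\lambda^{(2)}\cdot b\ge\mathrm{OPT}(\hat{\mathcal A})-c_1/3$. Adding the other nodes at their true means gives a value of at most $\mathrm{OPT}+c_1/3$. If the two optima differ by at least $c_1$, some recorded context $x$ and accessible node $n\notin\hat{\mathcal A}$ must therefore satisfy $0\le a_n(x)\cdot\theta_n<\hat y_n(x)$.

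Fix this pair before Step 3. Its statistic (2) is a nonnegative supermartingale starting at 1, so it reaches $T$ with probability at most $1/T$. ∎

Outside a negligible event, every node in $\mathcal M$ has at least $k$ samples after Step 4. Since $k/\ell\to\infty$, Lemma 5 shows that CERO is consistent.

Deleting an active node of a regular instance raises OPT by a positive amount, uniformly on $\mathcal U_\epsilon$, because there are no ties. Hence

$$\Pr\{\mathcal M\supseteq\mathcal A\text{ and each node of }\mathcal M\text{ has }k\text{ samples after Step 4}\}\ge1-3/T. \tag{9}$$

*Lemma 6:* Let $n$ be idle and $0<K<K_n$, with $r$ and $\epsilon$ small in terms of $K$. Suppose $\hat y_n\le y_n+Cr$ at the recorded contexts. Then $\lceil\ell/K\rceil$ observations clear node $n$, except with probability $e^{-c_\delta\ell}$.

*Proof:* Fix $K_1\in(K,K_n)$. Let $(a,y)$ belong to the compact support of $(a_n(x),y_n(x))$, given that $n$ is accessible. Then $a\cdot\theta_n\ge y+\underline\Delta_n$.

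Suppose $y>0$, and put $Y=a\cdot\xi/y$. Let $\gamma^*>0$ maximize $\mathbb E\log(1-\gamma+\gamma Y)$ on $[0,1]$, and put $f=1-\gamma^*+\gamma^*Y$. The first-order condition gives $\mathbb E[1/f]\le1$ and $\mathbb E[Y/f]=1$.

Give the measure $\nu_n/f$ its missing mass at $\xi=0$. Under the resulting law, $Y$ has mean 1, and the divergence from $\nu_n$ is at most $\mathbb E\log f$. Moving a little more mass to 0 makes this law admissible in the definition of $K_n$. Thus $\mathbb E\log f\ge K_n$.

By continuity, there are $\gamma\in(0,1)$ and $y_1>y$ with

$$\mathbb E\log(1-\gamma+\gamma\,a\cdot\xi/y_1)>K_1.$$

The same holds when $y=0$, with $\gamma=1/2$ and a small $y_1$. When $y<0$, the test passes automatically for small $r$. By compactness, finitely many pairs $(\gamma,y_1)$ cover all the remaining support points, with $\hat y_n\le y_1$ when $r$ is small.

For these pairs the logarithms are bounded. Hoeffding's inequality and a union bound over the $m+M$ contexts now apply. At $h=\lceil\ell/K\rceil$, each corresponding product exceeds $e^{h(K+K_1)/2}\ge(h+1)T$, with the stated probability.

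Finally, the integral in (2) is at least $1/(h+1)$ times the maximum of its integrand [20]. This follows by expanding in the polynomials $\gamma^i(1-\gamma)^{h-i}$. ∎

### C. Steps 1–4

Step 1 costs $O(m)$. By (7), Chernoff bounds and Lemma 6, the following hold together, except with probability $C_\delta e^{-c_\delta m}$:

- Both calls of Solve are accurate, and $\hat{\mathcal A}=\mathcal A$.
- Each idle node has $d_n\le\underline\Delta_n+C\delta$, because $k/M\to0$.
- Each idle node meets its threshold in at least $k/4$ slots of Step 3.
- Each idle node needs at most $(1/K_n+C\delta)\ell$ observations to be cleared.

On this event there are $O(\ell)=o(k)$ probes in total, so every idle node gets enough probes to be cleared. The probes cost at most $(C_{\rm idle}+C\delta)\ell$.

By Lemma 3, (7) and (8), an accurate pilot rule has expected gap $O(1/m)$. Following it costs $O(M/m)=o(\ell)$. The failure event costs $C_\delta Me^{-c_\delta m}=o(1)$. Steps 1–4 therefore cost at most

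$$(C_{\rm idle}+C\delta)\ell+o(\ell). \tag{10}$$

### D. Step 5

Put $t_0=m+3M$. Let $\tau$ be the first $t\ge t_0$ at which the call of Solve is inaccurate, or $T$ if there is none. If the event in (9) fails, put $\tau=t_0$. Write $e_t=e_{I_t}(x_t)$.

*Remaining budget.* For $t\le T-2$,

$$b_{t+1}-b_t=-\frac{e_{t+1}-b_t}{T-t-1}.$$

Define the martingale

$$X_t=\sum_{s=t_0}^{t-1}\mathbf 1\{s<\tau\}\,\frac{e_{s+1}-g'(\hat\vartheta_s)_\lambda}{T-s-1}.$$

For $t\le\min(\tau,T-1)$, (8) gives, on $\mathcal B$,

$$b_t=b_{t_0}-X_t+Y_t,\qquad \|Y_t\|\le\sum_{s=t_0}^{t-1}\frac{\|\bar\zeta_s\|+\varrho_s}{T-s-1}. \tag{11}$$

Off $\mathcal B$, (a) gives $b_t\ge b_{t_0}-X_t$. We have $\|b_{t_0}-b\|=O(t_0/T)$, and the events $\mathcal E_s$ give $\|Y_t\|=O(\ell^2/\sqrt T)$.

So $b_t$ can leave $\mathcal D$ only if $\|X_t\|>r_1/2$. By Azuma's maximal inequality, this happens by time $t$ with probability at most $Ce^{-c_\delta(T-t)}$. On the event in (9), the other causes of inaccuracy are negligible. Hence

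$$\mathbb E(T-\tau)\le\sum_{t<T}\big(4/T+Ce^{-c_\delta(T-t)}\big)\le C_\delta. \tag{12}$$

If $\tau>t_0$, then $b_{\tau-1}\in\mathcal D$. Thus $\Pi$, the overshoot and the total gap after $\tau$ are each at most $C(T-\tau+1)$. This bound is trivial if $\tau=t_0$.

This proves the overshoot claim. It also proves Remark 2, since no budget can be exhausted before slot $\min(\tau,T-C)$.

*Price error.* Let $\chi_t=g'(\hat\vartheta_t)_{\mathcal B}-b_{\mathcal B}$. For $t<\tau$, (8) and (11) express $\chi_t$ as $-(X_t+\bar\zeta_t)_{\mathcal B}$ plus a remainder. By (7) and Minkowski's inequality, the $L^2$ norm of the remainder is at most

$$\frac{C\delta}{\sqrt t}+\frac{Ct_0}T+\frac C{\sqrt T}\Big(1+\log\frac T{T-t}\Big).$$

The squares of these bounds sum to $O(\delta^2\ell+1)$.

By (b), the conditional covariance of the binding energies is $\Sigma_e+O(\delta)$. Therefore

$$\mathbb E\|(\bar\zeta_t)_{\mathcal B}\|_*^2\le\frac{\sigma^2+C\delta}t,\qquad \mathbb E\|(X_t)_{\mathcal B}\|_*^2\le(\sigma^2+C\delta)\sum_{i=T-t}^T\frac1{i^2}.$$

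Each bound sums over $t$ to at most $(\sigma^2+C\delta)(\ell+1)$. By Cauchy–Schwarz, the cross terms total at most $C\sum_t(t(T-t))^{-1/2}=O(1)$. Thus

$$\sum_t\mathbb E\big[\|\chi_t\|_*^2;\,t<\tau\big]\le(2\sigma^2+C\delta)\ell+o(\ell). \tag{13}$$

*Speed error.* Let $u_t$ be the error of the active nodes' sample means. Each has at least $k$ samples before $\tau$, so Doob's inequality gives $\mathbb E[\|u_t\|^2;t<\tau]\le C/k$. The slots with $t<t_0/\delta^2$ therefore contribute $o(\ell)$.

For later $t$, (b) and Azuma's inequality give $|h_n(t)-q_nt|\le5\delta^2t$ on $\{t<\tau\}$, except with probability $Ce^{-c_\delta t}$.

Let $u_t^\circ$ be the error computed from the first $\lceil q_nt\rceil$ samples of each active node. On the event just described, Doob's inequality bounds the second moment of $u_t-u_t^\circ$ by $C\delta^2/t$. The blocks of $u_t^\circ$ are independent and centered, so

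$$\sum_t\mathbb E\big[u_t^\top Su_t;\,t<\tau\big]\le(2C_{\rm speed}+C\delta)\ell+o(\ell). \tag{14}$$

The same argument bounds the corresponding sum of $\|u_t\|^2$ by $C\ell$.

By Lemma 3 and (12)–(14), Step 5 and $\Pi$ together cost at most $(C_{\rm speed}+\sigma^2+C\delta)\ell+o(\ell)$. Since $\sigma^2=C_{\rm price}+C_{\rm ctrl}$, adding (10) and letting $\delta\to0$ proves Theorem 2. ∎

### E. Partial Knowledge

If $P$ is known, use $\Phi_{\mathcal M}$ in Solve. Then $\bar\zeta_t$ and $\varrho_t$ disappear from (8), and (13) holds with $\sigma^2$ in place of $2\sigma^2$.

If the speeds are known, use the true means, keep every node, and follow the pilot rule in Steps 2–4. Then $u_t=0$ and there are no probes.

For the matching lower bounds, delete $\beta$ from the family in the first case. In the second case, delete $\alpha$ and omit Appendix B-D. Inequality (6) holds in all cases. This proves Corollary 1. ∎

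## Appendix D: Proof of Theorem 3

We may assume $R(T)\le\ell^2$. Fix $t\ge\ell^3$, and put $s_t=\sqrt{3\log t/(2t)}$ and $u=\theta_t^{\rm pad}-\theta$.

By (3), the expected number of deviations from $n^*$ up to slot $t$ is at most $3\delta^2t$. Markov's, Hoeffding's and Doob's inequalities show that, with probability at least $1/2$, every node has $h_n(t)=q_nt+O(\delta t)$ and a sample mean within $\delta s_t$ of $\theta_n$. On this event, $u=-s_t(\pi+O(\delta))$. We bound the mean gap of slot $t+1$ in two cases.

If $\|\lambda_t-\lambda^*\|\le r/2$, Lemma 3 gives a mean gap of at least $\frac12u^\top Su-C\delta\|u\|^2\ge cs_t^2$.

Otherwise, let $\lambda^\circ$ be the point at distance $r/2$ from $\lambda^*$ on the segment to $\lambda_t$. The mean energy $\bar e$ of the rule is a supergradient of $\Phi(\theta_t^{\rm pad},\cdot)$ at $\lambda_t$. Concavity and Lemma 1 give

$$(\bar e-b)\cdot(\lambda^\circ-\lambda^*)\le\big(\nabla_\lambda\Phi(\theta_t^{\rm pad},\lambda^\circ)-b\big)\cdot(\lambda^\circ-\lambda^*)\le-cr^2+Cr\|u\|.$$

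Rule $\vartheta^*$ has mean energy exactly $b$, so the two rules differ with probability at least $cr$. Since there are no ties, the mean gap is at least a constant $c_\delta>0$. This exceeds $s_t^2$ for large $T$.

Summing over $t$ gives $R(T)\ge c\sum_{\ell^3\le t<T}(\log t)/t=\Omega(\ell^2)$. ∎
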